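# Width Characterizes Learning from Queries and Examples with Graph-structured Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A determination graph tells a learner which attributes depend on which others, but not how. Tadepalli showed that Boolean determination trees are learnable from examples and membership queries, and left graphs open. This paper defines the width $w$ of a determination graph and shows that it governs the cost of learning on *every* graph with $q$-valued attributes. Time polynomial in $q^w$ and the size of the graph suffices. If local pseudorandom generators with polynomial stretch exist, a class of graphs is learnable in time polynomial in $q$ and the graph size if and only if its width is bounded. Under related assumptions, the exponent $w\log q$ is optimal up to polylogarithmic factors for large alphabets, and a quasi-polynomial dichotomy holds for ten-bit attributes.

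## 1 Introduction

Prior knowledge can help a learner in two ways. It can reduce the number of examples needed, and it can reduce the computation needed to make use of them. Knowledge about relevance, expressed as determinations, gives the first benefit whenever each attribute depends on only a few others (Russell, 1989). Whether it gives the second depends on how the determinations fit together.

Tadepalli (1993) gave an efficient algorithm for determinations arranged in a tree. The algorithm uses membership queries to control one hidden attribute at a time. He observed that this control is lost when attributes have several parents, and named determination graphs and non-Boolean attributes as directions for future work. Some graphs are hard to learn, because one can design them to compute cryptographic functions (Angluin and Kharitonov, 1995). This says little to a learner who has been handed one particular graph. That learner needs to know which graphs are tractable.

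This paper answers the question for many-valued attributes. We define a width $w$, which measures how many hidden attributes can be controlled from both sides of a division of the inputs. A graph with $N$ nodes and $q$-valued attributes can be learned in time polynomial in $N$ and $q^w$, by a reduction to automata learning. Our main results are three converses, which place no restriction on the shape of the graph.

1. A class of graphs is learnable in time polynomial in $N$ and $q$ only if its width is bounded (Theorem 11). This assumes local pseudorandom generators.
2. For each fixed $q\ge 961$, a class is learnable in quasi-polynomial time only if its width is polylogarithmic (Theorem 12). This assumes subexponentially secure pseudorandom functions of logarithmic depth.
3. Every sufficiently wide graph needs time $2^{w\log q/\mathrm{polylog}(w\log q)}$ once $\log q\ge\log^6 w$ (Theorem 13). This assumes that Ring-LWE is nearly exponentially hard.

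They rest on two unconditional theorems about the functions that every wide graph can express. We first define the width and the learning model and give the algorithm. We then prove the expressiveness theorems and the lower bounds, and end with related work and open problems.

## 2 Graph-structured Bias

**Definition 1** *A determination graph $G$ is a directed acyclic graph with one sink, the root, and $n\ge2$ sources, the inputs. Edges lead from children to parents, and each node has at most $k$ children. The space $\mathcal F(G,q)$ consists of the functions $[q]^n\to\{0,1\}$ obtained by giving each non-input node an arbitrary function of its children. These functions take values in $[q]=\{1,\dots,q\}$, except at the root, where they take values in $\{0,1\}$.*

We write $I$ for the set of inputs and $N$ for the number of nodes. As in tree-structured bias, $k$ is a constant. Our lower bounds do not depend on it. Logarithms have base 2, and disjoint paths share no vertex.

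**Definition 2** *A set $S\subseteq I$ controls a set $U$ of nodes if there are $|U|$ disjoint directed paths that start in $S$ and end at the nodes of $U$. Let $\kappa(S)$ be the largest size of a set controlled both by $S$ and by $I\setminus S$. A decomposition is a rooted binary tree whose leaves are the inputs. Its width is the maximum of $\kappa(S)$ over the leaf sets $S$ of its subtrees. The width $w$ of $G$ is the least width of a decomposition.*

For example, a determination tree has width 1. Now add one new input, let it feed an arbitrary acyclic network, and let nodes of that network become extra children of the internal tree nodes. The width is at most 2, because only one path can start at the new input. The treewidth of the underlying undirected graph can be arbitrarily large, so treewidth does not characterize learnability.

For a wide graph, list all pairs of inputs one after another. Build a *chain* whose $j$th node has as children the preceding node, if any, and the $j$th input in the list. A matching between $S$ and $I\setminus S$ gives a set controlled by both, namely the second node of each matched pair. Every decomposition has a leaf set with between $n/3$ and $2n/3$ inputs, so $w\ge n/3$.

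It helps to express $\kappa$ as a flow. Form a digraph $\hat G$ from an upper copy of $G$ and a lower copy with all edges reversed. Identify the two copies of each input. For every other node, add an arc from its upper copy to its lower copy.

A path from $S$ to $I\setminus S$ in $\hat G$ can be shortened until it has no input in its interior. It then ascends, crosses between the copies once, and descends. Hence $\kappa(S)$ is the maximum number of disjoint paths from $S$ to $I\setminus S$ in $\hat G$. In particular, it can be computed in polynomial time.

Call $W\subseteq I$ **linked** if $\kappa(S)\ge\min(|W\cap S|,|W\setminus S|)$ for all $S\subseteq I$. Subsets of linked sets are linked.

**Lemma 3** *The function $\kappa$ is symmetric and submodular, and $\kappa(\{i\})\le1$ for each input $i$. If $A$ and $B$ are disjoint subsets of a linked set and $|A|=|B|$, then $\hat G$ has $|A|$ disjoint paths from $A$ to $B$.*

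**Proof:** Symmetry and the bound on singletons follow from the definition. A *separation* is a pair $(X,Y)$ of sets covering the vertices of $\hat G$, with no arc from $X\setminus Y$ to $Y\setminus X$. Its order is $|X\cap Y|$. By Menger's theorem, the maximum number of disjoint paths from $A$ to $B$ is the least order of a separation with $A\subseteq X$ and $B\subseteq Y$.

Suppose $(X,Y)$ and $(X',Y')$ attain $\kappa(S)$ and $\kappa(S')$. Then $(X\cap X',Y\cup Y')$ and $(X\cup X',Y\cap Y')$ are separations for $S\cap S'$ and $S\cup S'$ with the same total order. This proves submodularity.

Finally, let $(X,Y)$ be a minimum separation for $A$ and $B$, and put $S=(I\cap X)\setminus B$. Then $A\subseteq S\subseteq X$ and $B\subseteq I\setminus S\subseteq Y$. Therefore $|X\cap Y|\ge\kappa(S)\ge|A|$. •

## 3 The PAC Learning Framework

We use the model of Valiant (1984) with the membership queries of Angluin (1988). The learner knows $G$ and $q$. It can draw labeled examples from an unknown distribution, and it can ask for the value of the target on any assignment to the inputs. It never sees an intermediate attribute.

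**Definition 4** *An algorithm learns a class $\mathcal G$ of determination graphs if, for every $G\in\mathcal G$, target in $\mathcal F(G,q)$, distribution, and $\epsilon,\delta>0$, it outputs with probability at least $1-\delta$ a Boolean circuit whose error is at most $\epsilon$.*

The hypothesis need not have the shape of $G$. Our lower bounds also allow the learner to be designed for one graph and one alphabet.

**Definition 5** *A $t$-learner for $(G,q)$ is a randomized Boolean circuit of size $t$, with gates for the two oracles, that learns $\mathcal F(G,q)$ with $\epsilon=\delta=0.1$. The least $t\ge N\log q$ for which one exists is $\mathrm{cost}(G,q)$.*

An algorithm yields learners of size polynomial in its running time and $N\log q$. Since $\log|\mathcal F(G,q)|\le Nq^k\log q$, polynomially many examples always suffice. If P = NP, polynomial time suffices as well. Lower bounds on running time therefore require assumptions.

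All our reductions use the following **prediction test**. Given assignments $x^1,\dots,x^L$ and bits $b_1,\dots,b_L$, run a $t$-learner on examples drawn uniformly from the pairs $(x^l,b_l)$. Each reduction specifies how queries are answered. Then choose a fresh uniform $l$, and accept if the hypothesis maps $x^l$ to $b_l$. The test has two properties.

- **(P1)** If the examples and answers agree with a function in $\mathcal F(G,q)$, the test accepts with probability at least $0.81$.
- **(P2)** Suppose the bits are uniform and independent of everything else, each oracle call consults at most one of them, and $t\le L/10$. Then the test accepts with probability at most $\frac12+\frac{t}{2L}\le0.55$.

## 4 The Learning Algorithm

The algorithm first finds a narrow decomposition, and then learns a linear automaton that runs on it. The first step uses the splitting argument of Oum and Seymour (2006). When this step fails it produces a linked set, which is the starting point of our lower bounds.

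**Lemma 6** *Given $h\ge1$, one can find in time $2^h\mathrm{poly}(N)$ either a decomposition of width at most $h$ or a linked set of size $h$. A linked set of size $h\ge2$ implies $w\ge h/3$.*

**Proof:** Starting with $I$, we recursively split sets $S$ that have $|S|\ge2$ and $\kappa(S)\le h$. If $\kappa(S)<h$, split off any one input. By Lemma 3, both parts have $\kappa\le h$.

If $\kappa(S)=h$, let $W\subseteq I\setminus S$ consist of the ends of $h$ disjoint paths from $S$. By solving a flow problem for each bipartition of $W$, we either confirm that $W$ is linked or find $T\subseteq I$ with $\kappa(T)<\min(|W\cap T|,|W\setminus T|)$. In the second case $\kappa(S\cup T)\ge|W\setminus T|>\kappa(T)$, so submodularity gives $\kappa(S\cap T)<h$. Replacing $T$ by its complement gives $\kappa(S\setminus T)<h$. Neither part can equal $S$, so this is a proper split.

For the last claim, let $W$ be linked and of size $h$. Descend any decomposition, always moving to the child with more of $W$. We reach a leaf set $S$ with $h/3\le|S\cap W|\le2h/3$, and then $\kappa(S)\ge h/3$. •

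In particular, every graph of width $w$ has a linked set of size $w-1$.

**Theorem 7** *Determination graphs can be learned in time polynomial in $N$, $q^{w}$, $1/\epsilon$ and $1/\delta$.*

**Proof:** Apply Lemma 6 with $h=1,2,\dots$ until it returns a decomposition. This happens by $h=3w+1$.

For $S\subseteq I$, view the target $f$ as a matrix whose rows are assignments to $S$ and whose columns are assignments to $I\setminus S$. We claim that its rank over $\mathbb F_2$ is at most $q^{(k+1)\kappa(S)}$.

By Menger's theorem, there is a set $Z$ of at most $\kappa(S)$ nodes such that no node of $G-Z$ is reachable in $G-Z$ from both $S$ and $I\setminus S$. Group assignments by the values they give to $Z$, to the children of nodes in $Z$, and to the root. Let $x$ and $x'$ be in one group, and let $x''$ follow $x$ on $S$ and $x'$ elsewhere. Induction in topological order shows that, under $x''$:

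- each node of $Z$ has its common value;
- each node of $G-Z$ not reachable there from $I\setminus S$ has its value under $x$;
- each node of $G-Z$ not reachable there from $S$ has its value under $x'$.

The first assertion holds because each child of a node in $Z$ has its value under $x$ or under $x'$, and these values agree. Thus $x''$ is in the same group, so each group is a rectangle on which $f$ is constant. At most $q^{(k+1)\kappa(S)}$ groups have $f=1$, which proves the claim.

Now write assignments as labeled copies of the decomposition. Use a separate binary symbol for each inner node and a leaf symbol for each input–value pair. Extend $f$ by 0 to all other trees over these symbols. The Hankel matrix of this function is indexed by trees and contexts. Its nonzero part has one block for each node of the decomposition, and that block is the matrix considered above. Its rank is therefore at most $2nq^{(k+1)(3w+1)}$.

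An $\mathbb F_2$-valued function on trees of arity at most two can be identified from membership and equivalence queries in time polynomial in its Hankel rank, the number of symbols and the size of the counterexamples (Habrard and Oncina, 2006; Marušić and Worrell, 2015). Simulating the equivalence queries by random examples (Angluin, 1988) completes the proof. •

## 5 The Expressive Power of Wide Graphs

To prove a converse, we must program a graph that we did not design. The difficulty is that information flows only toward the root, while the paths that certify width run in both directions. We therefore let the *example* supply the values that would have to travel backward, and let the graph check them. The learner sees all these values, so they cannot hold secrets. The secret part of the target is computed separately, along a spanning tree.

Choose one parent for each non-root node, and order the children in the resulting spanning tree. Number the inputs $1,\dots,n$ from left to right.

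A **net** is a nonempty set $X$ of nodes that is connected when directions are ignored, and in which every non-input node has a child in $X$. We use three simple facts.

- Every net contains an input.
- The union of two intersecting nets is a net.
- A path of $\hat G$ between two inputs projects to a net in $G$.

A family of nets, with repetitions allowed, has **congestion** $c$ if no node lies in more than $c$ of them. Disjoint paths in $\hat G$ give nets of congestion 2.

A **labeling** $\sigma$ assigns to each net of a family a word from a finite set $\Omega$. Let $\sigma_i$ be the list of words on the nets that contain input $i$. When $q\ge|\Omega|^c$, we encode these lists in $[q]$ and write $x(\sigma)=(\sigma_1,\dots,\sigma_n)$. This assignment determines $\sigma$.

**Lemma 8** *Fix a family of nets of congestion $c$, a finite monoid $M$, and $q>|M||\Omega|^c$. For each input $i$, choose a set $V_i$ of permitted lists and a map $g_i:V_i\to M$. Let $\phi:M\to\{0,1\}$. Then $\mathcal F(G,q)$ contains the function that equals*
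$$\phi\big(g_1(\sigma_1)\cdots g_n(\sigma_n)\big)$$
*at $x(\sigma)$ whenever all $\sigma_i\in V_i$, and equals 0 on all other assignments.*

**Proof:** Each node carries either an error symbol $\bot$, or an element of $M$ together with one word for each net that contains it. There are at most $q$ possibilities. The parents of input $i$ read its value as $(g_i(\sigma_i),\sigma_i)$ if it encodes some $\sigma_i\in V_i$, and as $\bot$ otherwise.

A non-input node $v$ outputs $\bot$ if a child does. It also outputs $\bot$ if, for some net $X\ni v$, two of its children in $X$ carry different words for $X$. Otherwise it copies the word for each such $X$ from a child in $X$. It also multiplies, in order, the monoid elements of its children in the spanning tree. The root outputs 0 in place of $\bot$, and otherwise applies $\phi$ to its product.

Any $\bot$ reaches the root. If none arises, the word for $X$ agrees across every edge inside $X$, so it is constant on $X$. Thus no $\bot$ arises exactly when the assignment is $x(\sigma)$ for a labeling with all $\sigma_i\in V_i$. In that case the root holds the stated product. •

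A **program** of length $r$ over $M$ is an expression
$$\phi\big(g_1(\xi_{v_1})\cdots g_r(\xi_{v_r})\big),$$
where the variables $\xi_v$ range over $\Omega$, each $g_j$ maps $\Omega$ to $M$, and every variable occurs at least once. A program may read a variable many times. The next theorem says that every wide graph can run every short program.

**Theorem 9** *There is a constant $C$ such that the following holds for every program of length $r\ge2$. If $w>Cr^6$ and $q>|M||\Omega|^4$, then there is an injective encoding $\xi\mapsto x(\xi)$ such that $\mathcal F(G,q)$ contains the function that equals the program's value at each $x(\xi)$ and is 0 elsewhere. In this encoding, each input holds a list of at most four variables. The lists depend only on $G$ and $v_1,\dots,v_r$.*

**Proof:** It suffices to find inputs $a_1<\dots<a_r$ and one net for each variable, with congestion 4, such that $a_j$ lies in the net of $\xi_{v_j}$. We then apply Lemma 8 with all lists permitted, placing the $j$th factor at $a_j$ and the identity at all other inputs.

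Take $C$ to be an integer and put $m=Cr^5$. Divide a linked set of size $rm$ into consecutive blocks $W_1<\dots<W_r$ of size $m$. For each $j<r$, Lemma 3 gives disjoint paths $P_{j,1},\dots,P_{j,m}$ from $W_j$ to $W_{j+1}$. Number them so that $P_{j+1,a}$ starts where $P_{j,a}$ ends, and regard them as nets. Then $Q_a=\bigcup_jP_{j,a}$ is a net that meets every block.

Suppose first that $r$ of the nets $Q_a$ are pairwise disjoint. Give a different one to each variable, and choose $a_j\in W_j$ in the net of $\xi_{v_j}$. This has congestion 1.

Otherwise, the intersection graph of the $Q_a$ has no independent set of size $r$. By Turán's theorem, at least $m^2/r$ ordered pairs $(a,b)$, including those with $a=b$, satisfy $Q_a\cap Q_b\ne\emptyset$. Hence, for some $j$ and $j'$, at least $m^2/r^3$ pairs satisfy $P_{j,a}\cap P_{j',b}\neq\emptyset$. Form the bipartite intersection graph of these two families, using two copies if $j=j'$. Its average degree is at least $m/r^3=Cr^2$.

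There is an absolute constant $C_0$ such that average degree $C_0s\sqrt{\log s}$ forces a complete minor on $s$ vertices (Kostochka, 1984; Thomason, 1984). For large $C$, our bipartite graph therefore has $r+1$ disjoint, connected, pairwise adjacent branch sets. At most one of them lies entirely on the second side, because that side has no edges.

From each of $r$ other branch sets, choose a path on the first side and take its starting input. These inputs are distinct. Number the branch sets so that the inputs are $a_1<\dots<a_r$.

For a variable $\xi_v$, take the union of all paths in the branch sets whose number $l$ has $v_l=v$. These paths form a connected subgraph of the intersection graph, so their union is a net. Each vertex of the bipartite graph serves at most one variable, and each side has congestion 2. The total congestion is at most 4. •

Theorem 9 keeps the alphabet small, but loses a power of $w$. With a somewhat larger alphabet, we can use almost all of the width.

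**Theorem 10** *There is a constant $C$ with the following property. Let $K$ be a Boolean circuit with $\Lambda$ gates, counting inputs and constants, and with fan-in and fan-out at most two. Let $\psi(y)=\phi(\sum_j\alpha_jy_j)$, where $\alpha_j\in\mathbb Z_p$ and $\phi:\mathbb Z_p\to\{0,1\}$. Suppose that $w\ge C$ and*
$$\log q\ \ge\ \log p+C(1+\Lambda/w)\log^5w .$$
*Then there is an injective encoding $y\mapsto x(y)$ such that $\mathcal F(G,q)$ contains the function that equals $\psi(y)$ at $x(y)$ whenever $K(y)=1$, and is 0 elsewhere. Each input of $G$ holds a list of gate values of $K$. The lists depend only on $G$ and the wiring of $K$.*

**Proof:** Take a linked set $W$ of even size $h\in\{w-2,w-1\}$. We first show that the pairs of any matching on $W$ can be joined by nets of congestion $O(\log^5h)$.

We use the cut-matching theorem of Khandekar, Rao and Vazirani (2009). It says that one can adaptively choose $R=O(\log^2h)$ bisections of $W$ so that, whichever perfect matchings across them are supplied, their union has edge expansion $\Omega(1)$ with high probability. We supply the matchings by Lemma 3. This gives an $R$-regular multigraph on $W$ with expansion $\Omega(1)$. Each edge has a net containing its ends, and these nets have congestion $2R$.

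By Cheeger's inequality, after $J=O(R^2\log h)$ steps of the lazy random walk on this multigraph, all transition probabilities are at least $1/(2h)$. Independently for each pair to be joined, choose a uniform midpoint in $W$. From each end of the pair, take a $J$-step walk conditioned to finish at that midpoint.

Averaged over the midpoint, the law of each walk is pointwise at most twice the unconditioned law. Unconditioned walks started once from every vertex cross a given edge $J/R$ times in expectation. So the expected number of pairs that use an edge is at most $2J/R$. By Chernoff's bound and a union bound, for some choice of walks every edge is used by $O(R\log h)$ pairs. For each pair, take the union of the nets along its two walks. The resulting congestion is $O(R^2\log h)=O(\log^5h)$.

Now place at most $\lceil\Lambda/h\rceil$ gates of $K$ at each input in $W$. Give each gate a singleton net at its location. Do the same for each wire whose ends have the same location. The other wires form a multigraph on $W$ of degree at most $4\lceil\Lambda/h\rceil$. Split it greedily into at most $8\lceil\Lambda/h\rceil$ matchings, and join the pairs of each as above. The total congestion is $O((1+\Lambda/w)\log^5w)$.

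Apply Lemma 8 with $\Omega=\{0,1\}$ and $M=\mathbb Z_p$. Let $V_i$ require that each gate at $i$ is computed correctly from its incoming wires and copied to its outgoing wires. If the output gate is at $i$, also require it to be 1. The permitted labelings are then exactly the accepting computations of $K$. Let $g_i$ be the sum of $\alpha_jy_j$ over the input gates placed at $i$. •

## 6 Lower Bounds

### 6.1 Polynomial time

**Assumption A** *For some constant $d$, there are maps $\Gamma_m:\{0,1\}^m\to\{0,1\}^{m^2}$ in which each output bit depends on $d$ seed bits. On a uniform seed, polynomial-size circuits distinguish the output from uniform with only negligible advantage.*

This is the usual assumption of a local generator with polynomial stretch (Ishai et al., 2008), since any stretch $m^{1+\Omega(1)}$ gives $m^2$ by composition. It asks only that some such generator exist. It does not assert security on every expander, a stronger conjecture that Hair and Sahai (2026) refuted for the XOR-MAJ predicate.

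**Theorem 11** *Under Assumption A, for every $c$ there is a $w_0$ such that every graph of width at least $w_0$ has $\mathrm{cost}(G,q)>q^c$ for all large $q$. Consequently, a class of determination graphs is learnable in time polynomial in $N$, $q$, $1/\epsilon$ and $1/\delta$ if and only if its width is bounded.*

**Proof:** We may take $c$ to be a positive integer. Put $s=11c+1$ and $m=\lfloor q^{1/11}\rfloor$. Divide the output of $\Gamma_m$ into $m$ blocks of $m$ bits. Bit $j$ of block $a$ is some predicate $P_{a,j}$ of the seed bits at positions $\nu_1(a,j),\dots,\nu_d(a,j)$.

We iterate the generator as in Goldreich, Goldwasser and Micali (1986). Let $z^{\emptyset}=z$ be a uniform seed, and let $z^{a_1\cdots a_l}$ be block $a_l$ of $\Gamma_m(z^{a_1\cdots a_{l-1}})$. Let $b(a_1,\dots,a_s)$ be the first bit of $z^{a_1\cdots a_s}$. There are polynomially many applications of $\Gamma_m$. Replacing their outputs by uniform strings, one at a time and level by level, shows that the whole table $b$ of $L=m^s$ bits is pseudorandom.

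We now compute $b$ by a program whose length does not depend on $m$. Take a complete $d$-ary tree with depths $0,\dots,s-1$. Give each node $u$ a variable $\xi_u=(a_u,j_u)\in\Omega=[m]^2$. Call an assignment to these variables *consistent* if:

- $j_u=1$ at the root;
- $j_{u'}=\nu_i(\xi_u)$ whenever $u'$ is the $i$th child of $u$;
- nodes of equal depth have equal $a_u$.

Consistent assignments correspond bijectively to tuples $(a_1,\dots,a_s)$, with $a_u=a_{s-l}$ at depth $l$. A node $u$ at depth $l$ then represents bit $j_u$ of $z^{a_1\cdots a_{s-l}}$. At a leaf, this is the bit of $\Gamma_m(z)$ indexed by $\xi_u$. At any other node, it is $P_{\xi_u}$ applied to the bits of the children.

Fix $z$. The leaf bits, the truth tables of the predicates $P_{\xi_u}$, and the test at the root make up a list of $e$ bits, where $e$ depends only on $d$ and $s$. Each of these bits is a function of one variable, so a product in $\mathbb Z_2^e$ can collect them all.

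Every remaining consistency condition has the form $\alpha(\xi_u)=\beta(\xi_{u'})$, with values in $[m]$. To test these, use the monoid consisting of $[m]^2$, a zero and an identity, in which $(i,j)(i',j')$ equals $(i,j')$ if $j=i'$ and zero otherwise. The product $(1,\alpha(\xi_u))(\beta(\xi_{u'}),1)$ is $(1,1)$ if the condition holds and zero if it fails.

Over the direct product $M$ of these two monoids, we obtain a program that gives $b$ on consistent assignments and 0 on the others. Its length $r$ and its order of reading depend only on $d$ and $s$. For large $q$,
$$|M||\Omega|^4=2^e(m^2+2)m^8<q .$$
Set $w_0=Cr^6+1$. By Theorem 9, there are $L$ assignments, independent of $z$, such that $\mathcal F(G,q)$ contains the function with table $b$ on these assignments and 0 elsewhere.

Suppose that $\mathrm{cost}(G,q)\le q^c$ for infinitely many $q$. For large $q$ we have $q^c\le L/10$. Given a table, run the prediction test, answering queries from the table on these $L$ assignments and by 0 elsewhere. By (P1) and (P2), this polynomial-size test distinguishes $b$ from a uniform table with advantage at least $0.26$. This is a contradiction.

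A polynomial-time algorithm for a class gives a single exponent $c$ that works, for large $q$, for every graph in the class. The widths must therefore be bounded. The converse is Theorem 7. •

### 6.2 A fixed alphabet

**Assumption B** *For some $0<\alpha<1$, there is a keyed family of functions $\{0,1\}^\lambda\to\{0,1\}$, computed from the key and the argument by fan-in-two circuits of depth $O(\log\lambda)$, that oracle circuits of size $2^{\lambda^\alpha}$ cannot distinguish from a random function with advantage $0.1$ for large $\lambda$.*

Such families follow, for example, from subexponential hardness of the decisional Diffie–Hellman problem (Naor and Reingold, 2004).

**Theorem 12** *Under Assumption B, there are $\gamma>0$ and $w_0$ such that $\mathrm{cost}(G,q)\ge2^{w^\gamma}$ whenever $w\ge w_0$ and $q\ge961$. Consequently, for each fixed $q\ge961$, a class of determination graphs is learnable in quasi-polynomial time if and only if its width is $(\log N)^{O(1)}$.*

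**Proof:** By Barrington (1989), circuits of logarithmic depth have programs of polynomial length over the alternating group $A_5$, with Boolean variables. Apply this to the family of Assumption B. Fix the key by turning the factors that read it into constant factors, and add identity factors so that every argument bit is read. The resulting programs have length at most $\lambda^\beta$ for a constant $\beta$. Their order of reading does not depend on the key.

Choose the largest $\lambda$ with $C\lambda^{6\beta}<w$. Since $|A_5|\cdot2^4=960<q$, Theorem 9 applies. Suppose that $t=\mathrm{cost}(G,q)\le2^{\lambda^{\alpha/2}}$. Run the prediction test on the $L=2^\lambda$ encoded arguments. Answer a query by 0 unless it encodes an argument, in which case consult the function oracle. This test has size $\mathrm{poly}(t,\lambda)$ and advantage at least $0.26$, which contradicts Assumption B for large $w$.

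Since $\lambda=w^{\Omega(1)}$, the bound follows. Together with Theorem 7, it gives the dichotomy. •

### 6.3 The exponent

For a nearly optimal bound, we need a hard target of the form allowed by Theorem 10. It must consist of a public check of nearly linear size and one secret linear form. We build it from the Ring-LWE problem (Lyubashevsky, Peikert and Regev, 2013).

For $\lambda=2\cdot3^j$, put $\ell=\lceil10\log\lambda\rceil$, $p=2^\ell$, and
$$\mathcal R=\mathbb Z_p[X]/(X^\lambda+X^{\lambda/2}+1).$$
This cyclotomic polynomial is irreducible modulo 2, so every element of $\mathcal R$ that is nonzero modulo 2 is a unit. Let $\|\cdot\|$ denote the largest absolute value of a coefficient, using representatives in $(-p/2,p/2]$. Then $\|ab\|\le3\lambda\|a\|\|b\|$.

**Assumption C** *There are a constant $\gamma\geq 1$ and efficiently samplable distributions $\chi$ on elements of $\mathcal R$ of norm at most $\lambda^2$ with the following property. Put $T=2^{\lambda/\log^\gamma\lambda}$. For large $\lambda$, circuits of size $T$ have advantage at most $1/T$ in distinguishing samples $(a,as+\eta)$ from uniform pairs. Here $s$ is uniform and shared by all samples, while each sample has a fresh uniform $a$ and a fresh $\eta\sim\chi$.*

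A natural choice of $\chi$ is a truncated discrete Gaussian of width about $\lambda$.

**Theorem 13** *Under Assumption C, there are constants $c$ and $w_0$ such that, for every graph with $w\ge w_0$ and every $q$ with $\log q\ge\log^6w$,*
$$\log\mathrm{cost}(G,q)\ \ge\ \frac{w\log q}{\log^c(w\log q)} .$$

For comparison, Theorem 7 gives $\log\mathrm{cost}(G,q)=O(w\log q+\log N)$.

**Proof:** The examples will be signed encryptions of random bits. The target will check the signature and decrypt.

*The target.* Let $\mathcal B\subset\mathcal R$ be the set of elements with coefficients in $\{0,1\}$, and let $g=(1,2,\dots,2^{\ell-1})$. The map $e\mapsto g\cdot e$ is a bijection from $\mathcal B^\ell$ to $\mathcal R$. We may therefore write a pair $(a,a')\in\mathcal R^2$ as a *message* $\mu\in\mathcal B^{2\ell}$.

A *tag* is an element of $\mathcal B$ of degree less than $\lfloor\lambda/\log^{\gamma+1}\lambda\rfloor$. Let $L$ be the number of tags, so that $L=T^{o(1)}$. Put $\beta=\lambda^3$, and let $\mathcal V\subset\mathcal R^{2\ell}$ consist of the vectors with all coefficients in $[-\beta,\beta)$.

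The public key consists of $A,D\in\mathcal R^{2\ell}$, $B\in\mathcal R^\ell$ and $u\in\mathcal R$. A *certificate* consists of a tag $\tau$, a message $\mu$, and a pair $(v,e)\in\mathcal V\times\mathcal B^\ell$ such that
$$A\cdot v+(B+\tau g)\cdot e+D\cdot\mu=u. \tag{1}$$
Given a secret $s\in\mathcal R$, a certificate with message $(a,a')$ has label 1 exactly when the constant coefficient of $a'-as$ has absolute value greater than $p/4$. This coefficient is a $\mathbb Z_p$-linear form in the bits of $\mu$.

By fast polynomial multiplication, certificates can be checked by a circuit of size $\Lambda\le\lambda\log^{c_1}\lambda$, for a constant $c_1$. The public key enters only through constant gates, so it does not affect the wiring.

Put $H=w\log q$, and choose the largest admissible $\lambda\le H/\log^{c_1+6}H$. For large $w$, the condition $\log q\ge\log^6w$ makes both $\log p$ and $C(1+\Lambda/w)\log^5w$ at most $\frac12\log q$. By Theorem 10, $\mathcal F(G,q)$ contains the function that gives the label of each encoded certificate and is 0 elsewhere. The encoding can be computed, recognized and inverted by circuits of size $\mathrm{poly}(\lambda,N\log q)$.

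It now suffices to prove that $\mathrm{cost}(G,q)>L/10$. Suppose otherwise.

*The examples.* In experiment $E$, choose $A,B,D,u,s$ uniformly. For each tag $\tau$, choose a uniform bit $b_\tau$ and a fresh Ring-LWE sample, and form the message
$$\mu_\tau=(a_\tau,\ a_\tau s+\eta_\tau+b_\tau p/2).$$
Complete it to a certificate with a uniformly chosen solution $(v_\tau,e_\tau)$ of (1), aborting if there is none. This certificate has label $b_\tau$. Examples are drawn uniformly from these $L$ certificates.

*Sampling the experiment.* Fix any tag $\tau^*$. We show how to sample $E$ efficiently, up to a small error, from given uniform $A$ and $D$.

For distinct $r,r'\in\mathcal B^{2\ell}$, some component of $r-r'$ is a unit, so $A\cdot(r-r')$ is uniform. By the leftover hash lemma, $(A,A\cdot r)$ is within statistical distance $2^{-\lambda\ell/2}$ of uniform when $r$ is uniform in $\mathcal B^{2\ell}$. The same holds when $r$ is uniform in $\mathcal V$, by conditioning on all but the lowest bit of each coefficient. We make two changes to $E$.

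1. Choose $(v_{\tau^*},e_{\tau^*})$ uniformly from $\mathcal V\times\mathcal B^\ell$, and define $u$ by (1). Given $u$, the rest of the key and the message, this pair is still uniform among the solutions.
2. Set $B=AQ-\tau^*g$, with $Q$ uniform in $\mathcal B^{2\ell\times\ell}$.

Together these changes alter the distribution by at most $(\ell+1)2^{-\lambda\ell/2}$. With $v'=v+Qe$, equation (1) becomes
$$A\cdot v'+(\tau-\tau^*)\,g\cdot e=u-D\cdot\mu. \tag{2}$$
For $\tau\ne\tau^*$, the element $\tau-\tau^*$ is a unit. Each $v'$ therefore determines exactly one $e\in\mathcal B^\ell$ and one $v=v'-Qe$. Also, $\|Qe\|\le\rho$, where $\rho=3\lambda\ell$.

Draw $v'$ with coefficients uniform in $[-\beta-\rho,\beta+\rho)$, and accept if $v\in\mathcal V$. Every solution of (1) arises from exactly one such $v'$, so an accepted solution is uniform. For large $\lambda$, the probability of acceptance is at least
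$$\left(\frac{\beta-\rho}{\beta+\rho}\right)^{2\ell\lambda}\ge\frac12 .$$
We allow $3\lambda$ trials for each tag. The resulting experiment $E_{\tau^*}$ has circuits of size $\mathrm{poly}(L)$ and is within distance $2^{-\lambda}$ of $E$, counting an abort as a failure.

*The learner rarely forges.* Say that the learner *forges* if it queries a certificate with tag $\tau$ and message $\mu\ne\mu_\tau$. Suppose this happens in $E$ with probability at least $0.1$. Then, for some $\tau^*$, it forges with tag $\tau^*$ in $E_{\tau^*}$ with probability at least $1/(20L)$. Subtracting the two instances of (2) gives
$$(A,D)\cdot z=0,\qquad z=\big(v-v_{\tau^*}+Q(e-e_{\tau^*}),\ \mu-\mu_{\tau^*}\big).$$
Here $\|z\|\le3\beta$, and some component of $z$ is a unit.

Given $4\ell$ challenge samples, use their first components as $(A,D)$, and call the vector of second components $y$. Run the learner in $E_{\tau^*}$ with a secret $s$ of our own, which lets us answer all queries. Accept if we obtain such a $z$ and $\|y\cdot z\|<p/4$.

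For Ring-LWE samples, every such $z$ satisfies $\|y\cdot z\|\le36\ell\lambda^6<p/4$. For uniform samples, $y$ is independent of $z$, so $y\cdot z$ is uniform and we accept with probability at most $2^{-\lambda}$. This test has size $\mathrm{poly}(L)<T$ and advantage greater than $1/T$, a contradiction. Hence the learner forges with probability less than $0.1$.

*The learner cannot predict.* Run the prediction test in $E_{\tau^*}$, for any fixed $\tau^*$. Answer a query by $b_\tau$ if it encodes a certificate with tag $\tau$ and message $\mu_\tau$, and by 0 otherwise. These answers agree with the target unless the learner forges. By (P1), the test accepts with probability at least $0.81-0.1-o(1)>0.7$.

This test can be carried out from $L$ challenge samples without knowing $s$. We add $b_\tau p/2$ to the second component of each sample and sign the result. If the samples are uniform, the certificates are independent of the bits $b_\tau$. Then (P2) bounds the acceptance probability by $0.55$, which again contradicts Assumption C. •

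## 7 Discussion and Related Work

Tadepalli and Russell (1998) extended the algorithm for determination trees to other families of node functions. Bshouty, Hancock and Hellerstein (1995) showed that a Boolean tree of constant fan-in can be learned even when it is not given. For Boolean circuits of bounded treewidth, Capelli et al. (2026) give small tree decision diagrams, together with a query algorithm for such diagrams. Theorem 7 belongs to this line of work, and its learning procedure is a known one. The main contribution of the present paper is the converse.

The closest earlier negative result is that of Angluin and Kharitonov (1995), who proved hardness with membership queries for read-thrice formulas and other classes. We take two ideas from them: copies of a variable can be checked for consistency, and signatures make queries useless. Their reductions choose the wiring, while ours must work in any graph that is given. Daniely and Vardi (2021) derive many hardness results for learning from random examples from local generators.

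The form of our results comes from constraint satisfaction. Grohe (2007) characterized the tractable classes of bounded-arity structures by treewidth. Marx (2010) showed that the exponent is nearly optimal for every class of constraint graphs, by embedding instances along flows. Those embeddings do not apply directly here. Undirected connectivity may be unusable in a determination graph, as the example in Section 2 shows, and the values routed through the inputs are visible to the learner. The width of Definition 2 and the nets of Lemma 8 address these two difficulties.

Several other ingredients are borrowed. The doubled graph is adapted from trek separation (Sullivant, Talaska and Draisma, 2010). The alternative between disjoint paths and a dense intersection graph in Theorem 9 follows an idea of Reed and Wood (2012). Random midpoints are due to Valiant and Brebner (1981). The signature in Theorem 13 is a variant of the tag-based lattice constructions of Agrawal, Boneh and Boyen (2010) and Ducas and Micciancio (2014), with rejection sampling in the manner of Lyubashevsky and Wichs (2015).

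Some lower limit on $q$ is necessary in Theorem 12. With $q=2$, the chain of Section 2 computes only strict width-two branching programs, which are learnable in polynomial time from examples alone (Bshouty, Tamon and Wilson, 1998). Yet that chain has width $\Omega(\sqrt N)$. Theorem 12 does apply to the Boolean graphs obtained by replacing each non-root attribute with ten bits, each non-input bit depending on all the bits of the attribute's children.

## 8 Conclusions and Future Work

We have identified the structural property that makes determination knowledge computationally useful. Under the stated assumptions, a many-valued determination graph can be learned efficiently only if its inputs can be arranged in a tree across whose cuts few attributes are jointly controlled. When they can, an algorithm for trees suffices. For large alphabets, a special-purpose algorithm cannot improve the exponent by more than a polylogarithmic factor, even if it is designed for a single graph.

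Three questions remain. The first is to classify graphs with one-bit attributes, where the chain shows that a different parameter is needed. The second is to find the smallest alphabet for which Theorem 12 holds. The third is to extend Theorem 13 to fixed alphabets, which would require nets of constant congestion that use nearly all of the width.
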